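# The Wasserstein radius is a significance level: exact pivotality of distributionally robust regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust optimization (DRO) for linear regression can be tuned without knowing the noise level. We show that an exact distributional identity lies behind this pivotal property. For linear predictors with a convex loss, $\ell_\infty$ transport cost and any Wasserstein order, we prove three results. (i) The fitted solution assigns p-values to independent irrelevant features that are exactly independent and uniform, after truncation at a level $\alpha$ set by the radius. This holds for every sample size, dimension and response, so false selections are dominated by independent coin flips. (ii) These p-values give finite-sample false discovery rate control for dependent features, including Gaussian designs with any known nonsingular covariance and Markov random fields. (iii) Conversely, a convex $\ell_1$ method built on the square loss is exactly pivotal only if it is Wasserstein DRO of some order $2\le p\le\infty$ and the features are stable with the conjugate index. The main proof treats features as random constraints of the dual problem.

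## 1 Introduction

Given samples $(x_i,y_i)_{i=1}^n$ with $x_i\in\mathbb R^d$ and empirical distribution $\mathbb P_n$, Wasserstein DRO fits a linear predictor by minimizing

$$V_\delta(\beta):=\sup_{W_p(\mathbb Q,\mathbb P_n)\le\delta}\ \mathbb E_{(x,y)\sim\mathbb Q}\,\ell(x^\top\beta,y).\tag{1}$$

When inputs are transported in the $\ell_\infty$ norm, the solutions are sparse. With square loss, $p=2$ gives the square-root Lasso and $p=\infty$ gives adversarial training.

Stefansson, Vävinggren and Ribeiro (2026) studied the square loss for all $2\le p\le\infty$. They proved that under Gaussian noise, a radius of order $\sqrt{\log d/n}$ gives Lasso-type error rates whatever the noise variance. They suggested that this *pivotal property* is tied to Wasserstein robustification itself. They also asked what happens for other losses, for $d$ proportional to $n$, and whether the order $p$ ever matters.

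Classically, a pivot is a quantity whose distribution does not depend on the unknowns. We show that (1) has pivots in this exact sense. For example, take $p=2$ and the logistic, hinge, quantile or square loss. Append any number of independent standard Gaussian features to any data set, and use $\delta=1.96/\sqrt n$. The appended features that enter the model then lie in a set that contains each of them independently with probability $0.05$. These features are fitted jointly and compete for one $n$-dimensional residual, so one might expect independence only in a limit. It holds for every $n$.

**Contributions.**

- We write (1) as a convex program with one constraint per feature, whose solution is a self-normalized score (Section 4).
- We find the exact joint law of the resulting truncated p-values, with no assumption on the response or on the relevant features (Section 5.1).
- We deduce finite-sample false discovery rate control for dependent features, and show that the procedure reaches the sharp detection threshold in sparse Gaussian regression (Section 5.2).
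- We prove a converse: exact pivotality forces both the robust objective and its order (Section 6).
- We determine the law of the radius at which interpolation begins, exactly under the global null and up to explicit bounds otherwise (Section 7).

Sections 2 and 3 give related work and background, and Section 8 concludes. All proofs are in the appendix.

## 2 Related work

**Pivotal tuning.** Belloni et al. (2011) tune the square-root Lasso through the law of its score at the *true* parameter. Blanchet et al. (2019) choose the Wasserstein radius as an asymptotic quantile of a profile function, also evaluated at the true parameter. Ribeiro et al. (2023) and Stefansson et al. (2026) extend noise-free tuning to $p=\infty$ and to all $p\ge2$. Our pivot is evaluated at the *fitted* parameter, and no true parameter needs to exist.

**False discoveries of convex estimators.** SLOPE controls the false discovery rate (FDR) for orthogonal designs (Bogdan et al., 2015). For Gaussian designs, Su and Candès (2016) and Kos and Bogdan (2020) give asymptotic results for sparse signals and inflated weights. When $d/n$ converges, false positive rates are described by fixed-point equations that involve the signal (Su et al., 2017; Hu and Lu, 2019). These results concern the square loss in a correctly specified linear model. Our identity is non-asymptotic and needs neither.

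**Model-X inference.** Knockoffs control the FDR exactly when the feature law is known. The conditional randomization test gives a valid p-value for each feature (Candès et al., 2018), and our p-values are of this type. Liu et al. (2022) accelerate the test by noting that deleting an inactive Lasso column leaves the fit unchanged. The dependence between such p-values has been the obstacle to using the Benjamini–Hochberg (BH) procedure; see Li and Candès (2021), and Wang and Janson (2022) for an asymptotic result. To our knowledge, no exact joint law was known when the fit uses the tested features.

**Random convex programs.** Counting identities for the binding constraints of a random program appear in Gärtner and Welzl (2001) and Campi and Garatti (2008, 2018), and our proof starts from this idea. In general these identities give only bounds, because the probability of violating a new constraint is random. We enlarge the binding set so that the corresponding probability is constant. The identities then determine the whole law.

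## 3 Background

**Setup.** Let $1\le p\le\infty$, $1/p+1/q=1$ and $\delta>0$. The distance $W_p$ in (1) uses the norm $\|\cdot\|_\infty$ on inputs and does not move labels. The matrix $X$ has rows $x_i$ and columns $X_j$. We write

$$\lambda:=n^{1/p}\delta,\qquad \ell_i(a):=\ell(a,y_i).$$

Feature $j$ is *selected* if $\hat\beta_j\ne0$ for some minimizer $\hat\beta$ of (1).

**Losses.** Each $\ell_i$ is convex, nonnegative and nonconstant. If $p<\infty$, we assume $\ell_i(a)=O(|a|^p)$ as $|a|\to\infty$, so that (1) is finite. If $p=\infty$, we assume that $\ell_i$ has a unique minimizer.

**Robust quadratic form.** For the square loss and $2\le p\le\infty$, Theorem 1 of Stefansson et al. (2026) states that

$$V_\delta(\beta)=\max_{\|t\|_p\le\lambda\|\beta\|_1}\tfrac1n\|y-X\beta+t\|_2^2.\tag{2}$$

**Stable laws.** A variable $\zeta$ is symmetric $q$-stable, $0<q\le2$, if $\mathbb Ee^{it\zeta}=e^{-|bt|^q}$ for some $b>0$. The case $q=2$ is Gaussian and $q=1$ is Cauchy. If $\xi\in\mathbb R^n$ has independent entries distributed as $\zeta$, then

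$$\xi^\top u\overset d=\|u\|_q\,\zeta\quad\text{for all }u.\tag{3}$$

These are the only nondegenerate symmetric laws for which every $a_1\xi_1+a_2\xi_2$ is distributed as a multiple of $\xi_1$. For $q<2$ and $r>0$, the moment $\mathbb E|\zeta|^r$ is finite exactly when $r<q$ (Samorodnitsky and Taqqu, 1994, Chapter 1).

## 4 Equivalent form

For a random vector $T\in\mathbb R^n$, put $\|T\|_{L^p}=(\sum_i\mathbb E|T_i|^p)^{1/p}$, with the essential supremum if $p=\infty$. Define

$$\Psi(a,c):=\sup_{\|T\|_{L^p}\le1}\ \frac1n\sum_{i=1}^n\mathbb E\,\ell_i(a_i+cT_i),\qquad (a,c)\in\mathbb R^n\times\mathbb R,$$

and let $\Psi^*$ be its convex conjugate. Neither function depends on $X$.

**Proposition 1 (Dual form).** *We have $V_\delta(\beta)=\Psi(X\beta,\lambda\|\beta\|_1)$ and*

$$\min_\beta V_\delta(\beta)=-\min\big\{\Psi^*(g,\gamma):\ \|g\|_q\le\gamma,\ \ |X_j^\top g|\le\lambda\gamma\ \text{ for all }j\big\}.\tag{4}$$

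*Both minima are attained. Let $(\hat g,\hat\gamma)$ be the dual solution of least Euclidean norm, and let $\hat u:=-\hat g/\hat\gamma$, with $\hat u:=0$ if $\hat\gamma=0$. Then $\|\hat u\|_q\le1$ and $|X_j^\top\hat u|\le\lambda$ for all $j$. Every selected feature has $|X_j^\top\hat u|=\lambda$.*

We call $\hat u$ the *score*. For the square-root Lasso it is the residual scaled to unit length, whenever the residual is nonzero. Robustification supplies the bound $\|\hat u\|_q\le1$ for every loss. The dual form also shows that slack features can be deleted or added freely.

**Lemma 1.** *Let $u^J$ be the score computed from the columns in $J$, and let $J\subseteq J'$. Suppose that one of the two vectors $u\in\{u^J,u^{J'}\}$ satisfies $|X_j^\top u|<\lambda$ for all $j\in J'\setminus J$. Then $u^J=u^{J'}$.*

## 5 False discoveries

### 5.1 The exact null distribution

Fix a set $H$ of features. Let $\mathcal F$ be a $\sigma$-field for which $y$ and the columns outside $H$ are measurable. Assume that, given $\mathcal F$, the columns $X_j$, $j\in H$, are independent with laws $\mu_j$ on $\mathbb R^n$. These laws are arbitrary and may depend on $\mathcal F$.

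We say that the radius *has level* $\alpha\in(0,1)$ if

$$\mu_j\{\xi:|\xi^\top u|\ge\lambda\}\le\alpha\quad\text{for all }j\in H\text{ and }\|u\|_q\le1.\tag{5}$$

Let $U_j$ be independent uniform variables on $[0,1]$, independent of everything else. They serve only to break ties. Define

$$\pi_j(u):=\mu_j\{|\xi^\top u|>|X_j^\top u|\}+U_j\,\mu_j\{|\xi^\top u|=|X_j^\top u|\},\qquad P_j:=\max\{\pi_j(\hat u),\alpha\}.\tag{6}$$

Thus $P_j$ is the p-value one would report if $\hat u$ had been fixed in advance, truncated at $\alpha$.

**Theorem 1 (Exact null distribution).** *Assume (5), and let $B:=\{j\in H:P_j=\alpha\}$. Conditionally on $\mathcal F$:*

1. *Every selected feature of $H$ belongs to $B$.*
2. *The set $B$ contains each $j\in H$ independently with probability $\alpha$.*
3. *Given $B$ and $\hat u$, the variables $P_j$, $j\in H\setminus B$, are independent and uniform on $(\alpha,1]$.*

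*In particular, $(P_j)_{j\in H}\overset d=(\max\{U_j,\alpha\})_{j\in H}$.*

The number of selected features in $H$ is therefore stochastically dominated by $\mathrm{Bin}(|H|,\alpha)$. No sparsity, eigenvalue or moment condition is needed, and the model may be misspecified.

*Sketch of proof.* By Lemma 1, $B=A$ exactly when two things happen. First, the fit that omits $H\setminus A$ gives every feature of $A$ a p-value at most $\alpha$. Second, all omitted features have p-values above $\alpha$ against that fit. The omitted features are independent of that fit, so $\mathbb P(B=A)=m_A(1-\alpha)^{|H\setminus A|}$ for a number $m_A$ that does not involve them. These probabilities sum to one for $H$ and for each of its subsets, which forces $m_A=\alpha^{|A|}$. ∎

Combining the theorem with (3) gives an explicit calibration for each order $2\le p\le\infty$.

**Corollary 1 (Stable features).** *Let $2\le p\le\infty$. Suppose the columns in $H$ have independent entries distributed as a symmetric $q$-stable $\zeta$, independently of $y$ and the other columns. Put $\bar F(t):=\mathbb P(|\zeta|\ge t)$. Then Theorem 1 holds with*

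$$\alpha=\bar F(n^{1/p}\delta),\qquad \pi_j(u)=\bar F\big(|X_j^\top u|/\|u\|_q\big)\quad(u\ne0).$$

**The role of the order.** Gaussian features are matched to $p=2$, and Cauchy features to adversarial training. A mismatch can destroy the level. Take the square loss, one standard Gaussian feature and $\delta=z/\sqrt n$. By Theorem 4 of Stefansson et al. (2026), zero is optimal exactly when $|X_1^\top y|\le\lambda\|y\|_q$. Suppose a fraction $\theta$ of the responses are $\pm1$ and the rest are zero. The feature is then selected with probability

$$\mathbb P\big(|N(0,1)|>z\,\theta^{1/2-1/p}\big).$$

This is constant in $\theta$ for $p=2$. For every $p>2$ it tends to one as $\theta\to0$.

### 5.2 False discovery rate control for dependent features

Let $S^*$ be a set of features such that $y$ is independent of $X$ given $X_{S^*}$. The remaining features are *null*. The FDR is the expected fraction of null features among those reported, with $0/0:=0$.

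Theorem 1 needs only conditional independence. Suppose the features are partitioned into $\chi$ classes. For each class $I$, suppose we can generate a variable $Z_I$ from $X$ and independent randomness, with two properties:

- $Z_I$ includes the columns outside $I$.
- Given $Z_I$, the columns in $I$ are independent with known laws.

**Procedure.** For each class $I$, replace each column $X_j$, $j\in I$, by a function of $(X_j,Z_I)$ whose law $\mu_j$ given $Z_I$ satisfies the bound in (5). Rescaling always achieves this, and one would normally center first. The other columns of the design may be any functions of $Z_I$. Solve (1) once and compute $P_j$, $j\in I$, from (6).

Then apply BH at level $\eta\in(0,1)$ to all $d$ p-values. That is, report the features with $P_j\le\eta R/d$, where $R\ge0$ is the largest integer for which there are at least $R$ such features.

**Theorem 2 (Finite-sample FDR).** *For every loss, order, $n$, $d$ and conditional law of the response,*

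$$\mathrm{FDR}\le\eta\Big(1+\sqrt{\frac{\chi}{d\alpha}}\Big).$$

*If $\chi=1$, then also $\mathrm{FDR}\le\eta+\min\{\eta,d\alpha\}$.*

The inflation factor is known, so dividing $\eta$ by it gives control at the nominal level. The procedure reports either nothing or at least $d\alpha/\eta$ features, so $\alpha$ should be chosen with the expected number of discoveries in mind.

**Examples.** The conditioning devices below are adapted from Li and Fithian (2021), Huang and Janson (2020) and Sesia et al. (2019). In each case the rows of $X$ are i.i.d.

- *Gaussian features with any known covariance $\Sigma\succ0$.* Choose a diagonal $D$ with $0\prec D\preceq\Sigma$. Draw $e_i\sim N(D\Sigma^{-1}x_i,\,D-D\Sigma^{-1}D)$, and let $Z$ have rows $x_i-e_i$. Then $e_i\sim N(0,D)$ is independent of $Z$, so $\chi=1$. The columns $(X_j-Z_j)/\sqrt{D_{jj}}$ are standard Gaussian.
- *Markov random fields.* Use the color classes of the graph, with $Z_I=X_{I^c}$. A Markov chain has $\chi=2$, however strong its dependence. For discrete features the parameters need not be known. Add to $Z_I$ the counts of the values of $X_j$ within each group of rows that agree on the neighbors of $j$. Then $X_j$ is uniformly permuted within these groups.
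- *Hidden Markov models.* Let $Z$ be a posterior draw of the hidden paths. Then $\chi=1$.
- *Independent features with unknown laws.* Let $Z$ consist of the sorted columns. Then $\chi=1$, and (6) gives permutation p-values.

**Power.** With independent features, marginal correlations with $y$ also give independent null p-values. There, however, one large coefficient can mask all the others. The fitted score avoids this.

**Proposition 2.** *Let $X$ have independent $N(0,1)$ entries, and let $y=X\beta^*+\varepsilon$ with independent noise $\varepsilon\sim N(0,\sigma^2I)$. Let $\beta^*$ have $s$ nonzero entries, where $s\to\infty$, $s/d\to0$ and $s\log d=o(n)$. Assume that each has magnitude at least*

$$(1+\epsilon)\,\sigma\sqrt{2\log(d/s)/n}$$

*for a fixed $\epsilon>0$. Run the procedure on $X$ with square loss, $p=2$, fixed $\eta$, and the radius of Corollary 1 for a level with $1\le d\alpha=o(s)$. Then it reports a fraction $1-o_{\mathbb P}(1)$ of the nonzero entries.*

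This magnitude is the sharp threshold for almost full recovery even with an orthogonal design and known $\sigma$ (Butucea et al., 2018).

## 6 Pivotality characterizes robustification

We now ask which other methods have a false selection probability that depends only on their tuning parameter. Let $n\ge2$, and consider estimators that minimize

$$G(y-X\beta,\ \lambda\|\beta\|_1).\tag{7}$$

Call $G:\mathbb R^n\times[0,\infty)\to\mathbb R$ *admissible* if:

- it is continuous, convex and strictly increasing in its last argument;
- each $G(\cdot,c)$ is minimized only at zero;
- the unpenalized loss $L:=G(\cdot,0)$ is differentiable.

This class contains the Lasso, the Huber Lasso, the squared square-root Lasso objective and every objective (2).

An instance $(X,y,\lambda)$, with any number of columns, is *regular* if $G$ is differentiable at $(y-X\hat\beta,\lambda\|\hat\beta\|_1)$ for some minimizer $\hat\beta\ne0$. Append a column $\xi$ with i.i.d. entries of law $\nu$, and consider the probability that the optimal value strictly decreases. We call $G$ *exactly pivotal for $\nu$* if, on regular instances, this probability is a function of $\lambda$ alone.

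**Theorem 3 (Characterization).** *Let $G$ be admissible. Let $\nu$ be symmetric and nondegenerate, with finite absolute moments of all orders in $(0,1)$. Then $G$ is exactly pivotal for $\nu$ if and only if there are $p\in[2,\infty]$ and $\kappa>0$ such that $\nu$ is $q$-stable and*

$$G(r,c)=\max_{\|t\|_p\le\kappa c}L(r+t)\quad\text{for all }r\text{ and }c.$$

For the square loss, this is (2). Hence **the exactly pivotal methods are precisely the Wasserstein DRO regressions of order $2\le p\le\infty$**. This proves a precise form of the link suggested by Stefansson et al. (2026). Differentiability of $L$ cannot be dropped, because $G(r,c)=\|r\|_1+c$ is exactly pivotal for every symmetric $\nu$.

## 7 Small and large ambiguity balls

Consider the square loss. When $X$ has full row rank and $d>n$, Theorem 5 of Stefansson et al. (2026) shows that an interpolator is optimal exactly when $\delta\le\delta_S$. Their threshold is

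$$\delta_S=\frac1{\sqrt n\,\min_{v\in Q}\|v\|_2}\ \ (p=2),\qquad \delta_S=\frac1{n\min_{v\in Q}\|v\|_\infty}\ \ (p>2),\tag{8}$$

where $Q=\arg\max\{v^\top y:\|X^\top v\|_\infty\le1\}$. Theorem 1 describes the distribution of this threshold. It also shows that the domination by coin flips is an equality until interpolation begins.

**Theorem 4.** *Let $p=2$. Let the columns in $H$ be independent $N(0,I_n)$, independently of $y$ and the other $s<n$ columns. Assume that $y$ is not in the span of those $s$ columns. Put $\alpha=\mathbb P(|N(0,1)|\ge\sqrt n\,\delta)$, and let $K\sim\mathrm{Bin}(|H|,\alpha)$.*

1. *With probability at least $\mathbb P(K<n-s)$, every minimizer has $\{j\in H:\hat\beta_j\ne0\}=B$.*
2. *If $|H|>n$, then $\mathbb P(K\ge n)\le\mathbb P(\delta_S\ge\delta)\le\mathbb P(K\ge n-s)$.*

For $s=0$, the variable $\sqrt n\,\delta_S$ has exactly the law of the $n$-th largest of $d$ independent $|N(0,1)|$ variables. This special case also follows from the beta law of Campi and Garatti (2008). In the same case, the radius above which zero is optimal is distributed as the largest of these variables divided by $\sqrt n$.

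**Remark 1.** Suppose the rows of $(X,y)$ are i.i.d. from a centered nondegenerate Gaussian law, and $d>n$. Almost surely every interpolator has at least $n$ nonzero entries, so complementary slackness makes $Q$ a single point. By rotation invariance, its direction $\omega$ is uniform on the sphere. By (8), the threshold for $p=2$ exceeds the one for $p>2$ by the factor $\sqrt n\|\omega\|_\infty=(1+o_{\mathbb P}(1))\sqrt{2\log n}$.

## 8 Conclusion

The Wasserstein radius acts as a significance level for every convex loss covered by Section 3, in every dimension and at every sample size. The resulting tests are exactly independent across conditionally independent null features. Among admissible $\ell_1$ methods, only robustification gives exact calibration, and the law of the features determines its order.

Two questions remain open. For correlated features, Theorem 2 modifies the design before fitting. We do not know whether the unmodified estimator with $p=2$ keeps its level for arbitrarily correlated standard Gaussian nulls that are independent of the remaining data. Also, Theorem 1 concerns a fixed radius. A joint law along the whole path would allow the radius to be chosen from the data.

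## References

- Belloni, A., Chernozhukov, V., Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98.
- Benjamini, Y., Hochberg, Y. (1995). Controlling the false discovery rate. *J. R. Stat. Soc. B* 57.
- Blanchet, J., Kang, Y., Murthy, K. (2019). Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.* 56.
- Bogdan, M., van den Berg, E., Sabatti, C., Su, W., Candès, E. (2015). SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.* 9.
- Butucea, C., Ndaoud, M., Stepanova, N., Tsybakov, A. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46.
- Campi, M., Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19.
- Campi, M., Garatti, S. (2018). Wait-and-judge scenario optimization. *Math. Program.* 167.
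- Candès, E., Fan, Y., Janson, L., Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.
- Dubins, L., Schwarz, G. (1988). A sharp inequality for sub-martingales and stopping-times. *Astérisque* 157–158.
- Dwork, C., Su, W., Zhang, L. (2021). Differentially private false discovery rate control. *J. Privacy and Confidentiality* 11.
- Gärtner, B., Welzl, E. (2001). A simple sampling lemma. *Discrete Comput. Geom.* 25.
- Hu, H., Lu, Y. (2019). Asymptotics and optimal designs of SLOPE for sparse linear regression. arXiv:1903.11582.
- Huang, D., Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.* 48.
- Kos, M., Bogdan, M. (2020). On the asymptotic properties of SLOPE. arXiv:1908.08791.
- Li, S., Candès, E. (2021). Deploying the conditional randomization test in high multiplicity problems. Preprint.
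- Li, X., Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? Preprint.
- Liu, M., Katsevich, E., Janson, L., Ramdas, A. (2022). Fast and powerful conditional randomization testing via distillation. *Biometrika* 109.
- Ribeiro, A. H., Zachariah, D., Bach, F., Schön, T. (2023). Regularization properties of adversarially-trained linear regression. *NeurIPS*.
- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Samorodnitsky, G., Taqqu, M. (1994). *Stable Non-Gaussian Random Processes*. Chapman & Hall.
- Sesia, M., Sabatti, C., Candès, E. (2019). Gene hunting with hidden Markov model knockoffs. *Biometrika* 106.
- Stefansson, E., Vävinggren, D., Ribeiro, A. H. (2026). Distributionally robust linear regression through the lens of adversarial training. arXiv:2609.39449.
- Su, W., Bogdan, M., Candès, E. (2017). False discoveries occur early on the Lasso path. *Ann. Statist.* 45.
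- Su, W., Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44.
- Wainwright, M. (2019). *High-Dimensional Statistics*. Cambridge University Press.
- Wang, W., Janson, L. (2022). A high-dimensional power analysis of the conditional randomization test and knockoffs. *Biometrika* 109.

---

# Appendix

## A Equivalent form: Proofs

### A.1 Proof of Proposition 1

**Reduction to $\Psi$.** The distributions in the ambiguity ball are the mixtures $\frac1n\sum_i\mathrm{Law}(x_i+\Delta_i,y_i)$ for which the random vector $(\|\Delta_i\|_\infty)_i$ has $L^p$ norm at most $\lambda$. For $\beta\neq0$, the variables $T_i=\Delta_i^\top\beta/(\lambda\|\beta\|_1)$ then satisfy $\|T\|_{L^p}\le1$. Conversely, every such $T$ arises from $\Delta_i=\lambda T_i\,\mathrm{sign}(\beta)$. Hence $V_\delta(\beta)=\Psi(X\beta,\lambda\|\beta\|_1)$. The case $\beta=0$ is immediate.

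The function $\Psi$ is finite by the growth assumption, and convex as a supremum of convex functions. Moreover,

$$\Psi(a,c)\le\Psi(a',c')\quad\text{whenever } c\ge0\text{ and } c+\|a-a'\|_p\le c'.\tag{A.1}$$

Indeed, for $c'>0$ we have $a+cT=a'+c'T'$ with $T'=(a-a'+cT)/c'$, and $\|T'\|_{L^p}\le1$.

**Attainment.** We show that $V_\delta$ is coercive and that

$$\Psi(a,c)>\inf\Psi\quad\text{for }c>0.\tag{A.2}$$

If $p=\infty$, then $\Psi(a,c)=\frac1n\sum_i\max_{|t|\le c}\ell_i(a_i+t)$. Both claims follow because each $\ell_i$ has a unique minimizer, and is therefore coercive.

If $p<\infty$, take $M\ge1$. Let $T_1=\pm M$ with probability $M^{-p}/2$ each and $T_1=0$ otherwise, and let the other coordinates vanish. Put $b=\frac12\ell_1(a_1+cM)+\frac12\ell_1(a_1-cM)$. Then

$$\Psi(a,c)\ \ge\ \Psi(a,0)+\frac{b-\ell_1(a_1)}{nM^p}\ \ge\ \frac{b}{nM^p}.$$

The nonnegative function $\ell_1$ tends to infinity in at least one direction. Taking $M$ large in the first inequality gives (A.2).

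For coercivity, take $a=X\beta$, $c=\lambda\|\beta\|_1$ and $M=1+\|x_1\|_\infty/\lambda$. Then $a_1+cM\ge c$ and $a_1-cM\le-c$, so $b\to\infty$ as $\|\beta\|_1\to\infty$.

**Duality.** Consider the closed convex cone

$$\mathcal C=\{(a,c):\ \|a-X\beta\|_p+\lambda\|\beta\|_1\le c\ \text{ for some }\beta\}.$$

By (A.1), $\min_\beta V_\delta(\beta)=\min_{\mathcal C}\Psi$. A pair $(g,\gamma)$ satisfies $g^\top a+\gamma c\ge0$ on $\mathcal C$ exactly when it is feasible in (4).

For a finite convex function and a closed convex cone with dual cone $\mathcal C^*$, Fenchel's theorem gives $\inf_{\mathcal C}\Psi=-\min_{\mathcal C^*}\Psi^*$, with the minimum attained (Rockafellar, 1970, Theorem 31.4). This is (4). The dual solutions form a closed convex set, so $(\hat g,\hat\gamma)$ is well defined. It is a measurable function of the data by standard measurable selection.

**Two cases.** If $\Psi(0,0)=\inf\Psi$, the optimal value is $-\Psi^*(0,0)$ for every design. Then $(\hat g,\hat\gamma)=0$, and no feature is selected by (A.2).

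Otherwise, (A.2) and attainment show that the optimal value exceeds $\inf\Psi$ for every design. Zero is then not a dual solution, so $\hat\gamma>0$. Which case occurs does not depend on $X$.

In the second case, let $\hat\beta$ be any minimizer. By (4) and the Fenchel–Young inequality,

$$0=\Psi(X\hat\beta,\lambda\|\hat\beta\|_1)+\Psi^*(\hat g,\hat\gamma)\ \ge\ \hat\gamma\sum_j\big(\lambda|\hat\beta_j|-\hat\beta_jX_j^\top\hat u\big).$$

Each summand is nonnegative by dual feasibility, so each vanishes. Thus $\hat\beta_j\neq0$ implies $|X_j^\top\hat u|=\lambda$. ∎

Equality in the last display also shows that $(\hat g,\hat\gamma)$ is a subgradient of $\Psi$ at $(X\hat\beta,\lambda\|\hat\beta\|_1)$. For the square loss and $p=2$, we have $\Psi(a,c)=\frac1n(\|y-a\|_2+|c|)^2$. If $r=y-X\hat\beta\ne0$, every subgradient has $-g$ a positive multiple of $r$ and $\gamma\le\|g\|_2$. Dual feasibility then gives

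$$\hat u=r/\|r\|_2.\tag{A.3}$$

### A.2 Proof of Lemma 1

In the first case of Appendix A.1, both scores are zero. In the second, let $z$ and $z'$ be the chosen dual solutions for $J$ and $J'$. Each is the unique lexicographic minimizer of $(\Psi^*,\|\cdot\|_2)$ over its feasible set. The feasible set for $J'$ is contained in the one for $J$.

If $u^J$ satisfies the additional constraints, then $z$ is feasible for $J'$, so $z=z'$.

Suppose instead that $u^{J'}$ satisfies them strictly and that $z\neq z'$. Then $z$ is lexicographically strictly better than $z'$. By convexity, so is $z'+\epsilon(z-z')$ for every $\epsilon\in(0,1]$. For small $\epsilon$ this point is feasible for $J'$, which is a contradiction. ∎

## B False discoveries: Proofs

### B.1 Proof of Theorem 1

We condition on $\mathcal F$ throughout. If $\|u\|_q\le1$ and $|X_j^\top u|\ge\lambda$, then (5) gives $\pi_j(u)\le\mu_j\{|\xi^\top u|\ge\lambda\}\le\alpha$. Equivalently, for $\|u\|_q\le1$,

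$$\pi_j(u)>\alpha\ \Longrightarrow\ |X_j^\top u|<\lambda.\tag{B.1}$$

Together with Proposition 1, this proves part 1.

For $A\subseteq H$, let $u_A$ be the score after deleting the columns in $H\setminus A$. Put

$$B_A:=\{j\in A:\pi_j(u_A)\le\alpha\},\qquad m_A:=\mathbb P(B_A=A).$$

Thus $u_H=\hat u$ and $B_H=B$. We claim that for $A\subseteq A'\subseteq H$,

$$\{B_{A'}=A\}=\{B_A=A\}\cap\{\pi_j(u_A)>\alpha\ \text{ for all }j\in A'\setminus A\},\tag{B.2}$$

and that $u_A=u_{A'}$ on this event.

By (B.1), the columns in $A'\setminus A$ are strictly slack for $u_{A'}$ on the left-hand event, and strictly slack for $u_A$ on the right-hand event. In either case Lemma 1 gives $u_A=u_{A'}$. Once the two scores agree, the two events say the same thing. This proves the claim.

For fixed $u$, the variable $\pi_j(u)$ is uniform on $[0,1]$ by the randomized probability integral transform. Both $u_A$ and $B_A$ are functions of $(X_j,U_j)_{j\in A}$. Given these variables, the $\pi_j(u_A)$ with $j\in H\setminus A$ are therefore independent and uniform.

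Let $F\subseteq\mathbb R^n$ and $E_j\subseteq(\alpha,1]$ be Borel sets, and write $|E_j|$ for Lebesgue measure. By (B.2),

$$\begin{aligned}&\mathbb P\big(B_{A'}=A,\ u_{A'}\in F,\ \pi_j(u_{A'})\in E_j\text{ for all }j\in A'\setminus A\big)\\&\qquad=\mathbb P(B_A=A,\ u_A\in F)\prod_{j\in A'\setminus A}|E_j|.\end{aligned}\tag{B.3}$$

With $A'=H$, this factorization proves part 3.

Now take $F=\mathbb R^n$ and $E_j=(\alpha,1]$, and sum over the possible values $A$ of $B_{A'}$. We obtain

$$\sum_{A\subseteq A'}m_A(1-\alpha)^{|A'\setminus A|}=1\qquad\text{for every }A'\subseteq H.$$

The coefficient of $m_{A'}$ is one, so induction on $|A'|$ shows that this system has a unique solution. By the binomial theorem, $m_A=\alpha^{|A|}$ is a solution. Hence (B.3) gives

$$\mathbb P(B=A)=\alpha^{|A|}(1-\alpha)^{|H\setminus A|},$$

which is part 2. ∎

### B.2 Proof of Theorem 2

**Applying Theorem 1.** Fix a class $I$ and let $H=I\setminus S^*$. The $\sigma$-field $\mathcal F_0=\sigma(Z_I,X_{I\cap S^*})$ determines $X_{S^*}$. Given $\mathcal F_0$, the transformed columns in $H$ are independent with laws $\mu_j$.

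The response is independent of $(X,Z_I)$ given $X_{S^*}$. These conditional laws are therefore unchanged when we adjoin $y$ and $(U_j)_{j\notin H}$ to $\mathcal F_0$. Theorem 1 applies with the resulting $\sigma$-field $\mathcal F$.

**A maximal inequality.** We use the following bound of Dubins and Schwarz (1988). Let $0=M_0,\dots,M_m$ be a square-integrable martingale with running maximum $M_k^*$. Since $M_k^*-M_k=(M_{k-1}^*-M_k)_+$,

$$\mathbb E(M_k^*-M_k)^2\le\mathbb E(M_{k-1}^*-M_{k-1})^2+\mathbb E(M_k-M_{k-1})^2.$$

Summing gives $\mathbb EM_m^*=\mathbb E(M_m^*-M_m)\le(\mathbb EM_m^2)^{1/2}$.

**The first bound.** As in Dwork et al. (2021), we bound the false discovery proportion uniformly over thresholds. Let $h_I=|I\setminus S^*|$ and $N_I(t)=\#\{j\in I\setminus S^*:P_j\le t\}$.

By Theorem 1, on $[\alpha,1]$ this is the counting process of $h_I$ independent uniform variables. As $t$ decreases from $1$ to $\alpha$, the process $N_I(t)/t-h_I$ is thus a martingale that starts at zero and has variance at most $h_I/\alpha$. Over the finite set of thresholds $t=\eta r/d\ge\alpha$, we get

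$$\mathbb E\max_t\frac{N_I(t)}t\le h_I+\sqrt{h_I/\alpha}.$$

If $R>0$, then $t=\eta R/d$ is at least $\alpha$, and the false discovery proportion equals $\frac\eta d\sum_IN_I(t)/t$. Since $\sum_Ih_I\le d$, the Cauchy–Schwarz inequality gives

$$\mathrm{FDR}\le\frac\eta d\Big(d+\sqrt{\chi d/\alpha}\Big).$$

**The second bound.** Let $\chi=1$, and condition on $(\mathcal F,B,\hat u)$. By part 3 of Theorem 1, the p-values in $H\setminus B$ are independent and stochastically larger than uniform. All other p-values are fixed. The theorem of Benjamini and Hochberg (1995) bounds the contribution of $H\setminus B$ to the FDR by $\eta$.

If $R>0$, then $R\ge\max\{1,d\alpha/\eta\}$. Since $\mathbb E|B|\le d\alpha$, the contribution of $B$ is at most $\min\{d\alpha,\eta\}$. ∎

### B.3 Proof of Proposition 2

Let $\hat\beta$ be a minimizer and let $S^*$ be the support of $\beta^*$. Put

$$\Lambda=\log(d/s),\qquad h=\hat\beta-\beta^*,\qquad r=y-X\hat\beta,\qquad \tau^2=\sigma^2+\|h\|_2^2.$$

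By Theorem 1 and $d\alpha=o(s)$, the set $J=S^*\cup\mathrm{supp}\,\hat\beta$ has at most $2s$ elements with probability tending to one.

The matrix $\bar X=[X,\varepsilon/\sigma]$ is standard Gaussian. We apply the Gaussian singular value bound (Wainwright, 2019, Theorem 6.1) and a union bound. With probability tending to one,

$$\|\bar X_A^\top\bar X_A/n-I\|_{\mathrm{op}}\le\theta:=C\sqrt{s\Lambda/n}\quad\text{for all }|A|\le2s+1.$$

We work on both events. Since $r=\bar X(-h,\sigma)$, we have

$$\|r\|_2=(1+o(1))\sqrt n\,\tau,\qquad \|X_J^\top r/n+h_J\|_2\le\theta\tau.$$

By (A.3), $\|X_J^\top r\|_2\le\sqrt{2s}\,\lambda\|r\|_2$. Also, $\alpha\ge1/d$ implies $\lambda^2\le2\log d$. Hence $\|h\|_2=o(\tau)$, which gives $\|h\|_2=o(\sigma)$ and $\|r\|_2=(1+o(1))\sigma\sqrt n$. Next,

$$\|X_{S^*}^\top r+nh_{S^*}\|_2\le\|X_{S^*}^\top\varepsilon\|_2+n\theta\|h\|_2=o_{\mathbb P}\big(\sigma\sqrt{ns\Lambda}\big).$$

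So all but $o_{\mathbb P}(s)$ indices $j\in S^*$ satisfy $|X_j^\top r+nh_j|\le(\epsilon/3)\sigma\sqrt{2n\Lambda}$. For such an index there are two possibilities.

- If $\hat\beta_j\ne0$, then $P_j=\alpha$.
- If $\hat\beta_j=0$, then $h_j=-\beta_j^*$, so $|X_j^\top\hat u|\ge(1+\epsilon/2)\sqrt{2\Lambda}$ for large $n$. Thus $P_j\le\max\{\alpha,(s/d)^{1+\epsilon}\}$.

Both bounds are $o(s/d)$. With probability tending to one, these p-values number at least $s/2$ and all lie below $\eta s/(2d)$. BH then reports all of them. ∎

## C Pivotality characterizes robustification: Proof of Theorem 3

Let $\mathcal D$ be the set of points $(r,c)$, with $r\neq0$ and $c>0$, at which $G$ is differentiable. This set is dense. Write $(g,\gamma)$ for the gradient at such a point. Admissibility gives $g\ne0$ and $\gamma>0$.

**Step 1: reformulation.** At a regular instance, optimality in (7) means $X^\top g\in\gamma\lambda\,\partial\|\hat\beta\|_1$. Since $\hat\beta\ne0$ and $\gamma>0$, this forces $g\neq0$, so the corresponding point lies in $\mathcal D$.

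After appending $\xi$, the vector $(\hat\beta,0)$ is optimal exactly when $|\xi^\top g|\le\gamma\lambda$. The optimal value therefore decreases with probability $\mathbb P(|\xi^\top g|/\gamma>\lambda)$.

Conversely, every $(r,c)\in\mathcal D$ arises from a regular instance, for every $\lambda>0$. Take the single column $X=\gamma\lambda g/\|g\|_2^2$, with $\hat\beta=c/\lambda$ and $y=r+X\hat\beta$.

Since $\nu$ is symmetric, $G$ is exactly pivotal if and only if

$$\text{the law of }\ \xi^\top g/\gamma\ \text{ is the same at all points of }\mathcal D.\tag{C.1}$$

**Step 2: (C.1) forces stability.** Let $Y$ have the common law in (C.1), which is nondegenerate. Fix $u\ne0$. The convex function $L$ has a unique minimizer, so it grows at least linearly. For small $\epsilon>0$, the function $L(r)-\epsilon u^\top r$ therefore attains its minimum, at a point $r$ with $\nabla L(r)=\epsilon u$.

Choose $(r_k,c_k)\in\mathcal D$ converging to $(r,0)$, with gradients $(g_k,\gamma_k)$. For every $v$,

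$$g_k^\top v\le G(r_k+v,c_k)-G(r_k,c_k)\longrightarrow L(r+v)-L(r).$$

Thus $(g_k)$ is bounded, and its limit points are subgradients of $L$ at $r$. Hence $g_k\to\epsilon u$.

It follows that $\gamma_kY\overset d=\xi^\top g_k$ converges in law to the nondegenerate variable $\epsilon\,\xi^\top u$. The numbers $\gamma_k$ must then stay bounded away from zero and infinity. So $\xi^\top u$ is distributed as a positive multiple of $Y$.

Apply this to $u=e_1$ and to $u=a_1e_1+a_2e_2$. By the characterization recalled in Section 3, $\nu$ is symmetric $q$-stable. The moment assumption gives $1\le q\le2$. By (3) and (C.1), there is $\kappa>0$ such that

$$\gamma=\kappa\|g\|_q\quad\text{on }\mathcal D.\tag{C.2}$$

**Step 3: (C.2) determines $G$.** Equation (C.2) is a Hamilton–Jacobi equation, and the claimed formula is its Hopf–Lax solution. Convexity gives a direct proof.

For $(r,c)\in\mathcal D$, choose $t$ with $\|t\|_p=\kappa c$ and $g^\top t=\kappa c\|g\|_q$. Then

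$$L(r+t)=G(r+t,0)\ge G(r,c)+g^\top t-\gamma c=G(r,c).$$

By density and continuity, $G(r,c)\le\max_{\|t\|_p\le\kappa c}L(r+t)$ everywhere.

For the reverse inequality, fix $(r,c)$ and $t$ with $\|t\|_p\le\kappa c$. Choose $(r_k,c_k)\in\mathcal D$ converging to $(r+t,0)$. By (C.2) and Hölder's inequality,

$$G(r_k-t,\,c_k+c)\ge G(r_k,c_k)-g_k^\top t+\gamma_kc\ge G(r_k,c_k).$$

In the limit, $G(r,c)\ge L(r+t)$.

**Step 4: sufficiency.** Suppose $G(r,c)=\max_{\|t\|_p\le1}L(r+\kappa ct)$ and $\nu$ is $q$-stable. At a point of $\mathcal D$, let $t^*$ attain the maximum. The differentiable function $(r',c')\mapsto L(r'+\kappa c't^*)$ lies below $G$ and touches it at $(r,c)$. Therefore

$$g=\nabla L(r+\kappa ct^*),\qquad\gamma=\kappa\,g^\top t^*.$$

The point $t^*$ maximizes $g^\top t$ over the unit ball, since otherwise convexity of $L$ would give a larger value. This proves (C.2), and (3) then gives (C.1). ∎

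## D Small and large ambiguity balls: Proof of Theorem 4

Condition on $y$ and the $s$ columns outside $H$. By Corollary 1, $|B|$ has the law of $K$. Let $E$ be the event that some minimizer interpolates. We first show that, almost surely,

$$\{|B|\ge n\}\subseteq E\subseteq\{|B|\ge n-s\}.\tag{D.1}$$

**The second inclusion.** On $E$, part 1 of Theorem 1 places $y$ in the span of the $s$ fixed columns and the columns in $B$. Project onto the orthogonal complement of the fixed columns. This space has dimension at least $n-s$, and the projection of $y$ is nonzero.

For a fixed $A\subseteq H$ with $|A|<n-s$, the projected columns in $A$ span a uniformly distributed proper subspace. It contains the projection of $y$ with probability zero. A union over $A$ proves the inclusion.

**The first inclusion.** Outside $E$, (A.3) gives $\|\hat u\|_2=1$. By Corollary 1 and Proposition 1,

$$B=\{j\in H:|X_j^\top\hat u|=\lambda\}.\tag{D.2}$$

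If $|B|\ge n$, there are a set $A\subseteq H$ of size $n$ and signs $e\in\{\pm1\}^n$ with $\lambda\|X_A^{-\top}e\|_2=1$. For fixed $A$ and $e$, the left side is homogeneous of degree $-1$ in the Gaussian matrix $X_A$. It therefore equals one with probability zero. This proves (D.1).

**Conclusion.** If $|H|>n$, then $X$ has full row rank almost surely, and $E=\{\delta\le\delta_S\}$. So (D.1) gives part 2.

For part 1, work outside $E$. Suppose that $j\in B$ and that some minimizer has $\hat\beta_j=0$. This vector also solves the problem without column $j$, with the same nonzero residual. By (A.3), the score $u^{(-j)}$ of that problem equals $\hat u$. By (D.2), $|X_j^\top u^{(-j)}|=\lambda$.

Since $u^{(-j)}$ is independent of $X_j$, this has probability zero. Outside $E$, every minimizer therefore selects exactly $B$ within $H$, almost surely. By (D.1), the complement of $E$ has probability at least $\mathbb P(K<n-s)$. ∎
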